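\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sset}{\mathbb{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\conv}{conv}
\setlist[enumerate]{label=(\roman*)}

\begin{document}
\begin{frontmatter}

\title{On the Largest Cosine Measure of $n+k$ Vectors in High Dimensions}
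\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cosine measure of a set of search directions controls the worst-case behaviour of direct search, which raises the question of which sets of a given size maximize it. For $n+k$ vectors in $\R^n$ with $k\le n$, B\"or\"oczky and Wintsche conjectured, in the language of sphere coverings, that the answer is a union of $k$ mutually orthogonal regular simplices of nearly equal dimensions. In general dimension, the published cases are $k=1$ and $k=2$. We prove the conjecture, including uniqueness, for all large $n$ and all $k\le n/(\log n)^C$, where $C$ is an absolute constant. In this range, the result also settles the open problem of finding the positive bases of intermediate size with maximal cosine measure.
\end{abstract}

\begin{highlights}
\item Determined the largest cosine measure of $n+k$ vectors for $k\le n/(\log n)^C$.
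\item Showed that the optimal orthogonal positive bases are the only maximizers.
\item Proved a quantitative rigidity result for products of simplices.
\end{highlights}

\end{frontmatter}

\section{Introduction}

Direct search methods minimize a function by polling it along finitely many directions. The cosine measure of these directions is the worst-case cosine between the direction of steepest descent and the closest polling direction. Complexity bounds improve as the cosine measure grows, but each additional direction costs a function evaluation. One therefore wants the largest cosine measure available for a given number of directions. This is equivalent to covering the sphere by that number of equal caps of least radius \cite{DVZ}.

N{\ae}vdal \cite{Naevdal} found the best positive bases of sizes $n+1$ and $2n$. For intermediate sizes the question is recorded as open in \cite{HJ}. Hare, Jarry-Bolduc and Planiden \cite{HJP} answered it among positive bases with an orthogonal structure, and Hare and Sun \cite{HS} used the resulting sets to benchmark algorithms in high dimensions. These are the same sets that B\"or\"oczky and Wintsche \cite{BW} conjectured to be optimal among \emph{all} sets of $n+k$ vectors, for $1\le k\le n$. The conjecture holds for $k\le2$ \cite{BW}, and for $k=n\le4$; see \cite{Borodachov} for the history and for the antipodal case. For general $k$, Tikhomirov \cite{Tikhomirov} determined the optimal value up to a constant factor. The recent paper \cite{FS} describes the exact problem as open for nearly all sizes.

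We prove the conjecture for $k\le n/(\log n)^C$ and large $n$. The starting point is the reformulation in \cite{HS} of the cosine measure as norm maximization over a polytope $P$. We attach to $P$ a number $\nu\ge0$ that measures how far $P$ is from a product of simplices, and we estimate the variance of a suitable random point of $P$. Up to logarithmic factors, the departure from a product costs at most $(n/k)\nu$ in variance and gains at least $(n/k)^2\nu$. An extremal polytope must therefore be so close to a product that it has the same combinatorial type, and that case can be solved exactly.

The main difficulty is the gain. It can be viewed as a quantitative relative of the theorem of Kaibel and Wolff \cite{KW} that simple $0/1$-polytopes are products of simplices. We also draw on Lewis weights and sampling with them \cite{Lewis,CP}, and on the idea of rounding by a random walk inside a polytope \cite{LM}.

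Section~\ref{sec:prelim} gives the notation and states the theorem. Section~\ref{sec:reform} normalizes the polytope and defines $\nu$. Section~\ref{sec:random} constructs the random point, and Section~\ref{sec:proof} uses it to prove the theorem. Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $e_a$ for a coordinate vector, $e_F$ for the indicator vector of a set $F$, and $y(F)=\sum_{a\in F}y_a$. The entrywise product is denoted by $\circ$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\Fr$ is the Frobenius norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Cosine Measure and Orthogonal Positive Bases}

Let $\Sset=\{d_1,\dots,d_m\}$ be a family of unit vectors in $\R^n$, with $m=n+k$, and let $D=[d_1\cdots d_m]$. Its \emph{cosine measure} is
\[
\cm(\Sset)=\min_{\|v\|=1}\max_a d_a^\top v .
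\]
Other nonzero vectors are normalized first. We have $\cm(\Sset)>0$ exactly when $\Sset$ positively spans $\R^n$. In that case, by \cite[Section 3]{HS}, the set $P$ below is a polytope and
\begin{equation}\label{eq:R}
P=\{x: d_a^\top x\le1\text{ for all }a\},\qquad R:=\max_{x\in P}\|x\|=\frac1{\cm(\Sset)}.
\end{equation}

Write $n=qk+r$ with $0\le r<k$, put $t=\sqrt{q^2+3q+1}$, and define
\[
f(n,k)=(k-r)q^2+r(q+1)^2=(2q+1)m-t^2k .
\]
This is the minimum of $\sum_{j=1}^k n_j^2$ over integers with sum $n$. It is attained only when every $n_j$ is $q$ or $q+1$.

\begin{definition}
Split $\R^n$ into $k$ orthogonal subspaces of dimensions $q$ and $q+1$, and inscribe a regular simplex in the unit sphere of each. The $n+k$ vertices form an \emph{optimal orthogonal positive basis}.
\end{definition}

Such a set has cosine measure $f(n,k)^{-1/2}$ \cite[Corollary 34]{HJP}. Our result is that no other set does as well.

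\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $n_0$ with the following property. If $n\ge n_0$ and $1\le k\le n/(\log n)^C$, then every family $\Sset$ of $n+k$ unit vectors in $\R^n$ satisfies
\[
\cm(\Sset)\le\frac1{\sqrt{(k-r)\lfloor n/k\rfloor^2+r\lceil n/k\rceil^2}} .
\]
Equality holds if and only if $\Sset$ is an optimal orthogonal positive basis.
\end{theorem}

\subsection{Matrix and Probability Inequalities}

Horn's singular value inequality \cite{Bhatia}, followed by the arithmetic-geometric mean inequality, gives for $M=M_1M_2M_3$
\begin{equation}\label{eq:horn}
3\tr\big[(MM^\top)^{1/3}\big]\le\|M_1\|_\Fr^2+\|M_2\|_\Fr^2+\|M_3\|_\Fr^2 .
\end{equation}
The Araki--Lieb--Thirring inequality \cite{Araki} gives for $N,X\succeq0$
\begin{equation}\label{eq:alt}
\tr\big[(N^{3/2}XN^{3/2})^{1/3}\big]\ge\tr(NX^{1/3}).
\end{equation}

Throughout, $L=\log m$ and $m$ exceeds a suitable absolute constant. A quantity is \emph{negligible} if it is $O(\exp(-cL^2))$. This property survives square roots and multiplication by $m^C$.

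We use Bernstein's inequality in the following form \cite{Tropp}. Let $X_i$ be independent centered scalars, or symmetric matrices of order at most $m$. If $\|X_i\|\le Cs/L^2$ and $\|\sum_i\E X_i^2\|\le Cs^2/L^2$, then $\|\sum_iX_i\|\le s$ except with negligible probability.

For a vector $\xi$ of independent random signs, Hoeffding's inequality gives $|\alpha^\top\xi|\le L\|\alpha\|$ except with negligible probability. Khintchine's inequality and symmetry give $\E|\alpha_0+\alpha^\top\xi|\ge\|\alpha\|/\sqrt3$.

Several of our random constructions can fail, with negligible probability. On failure, the output is replaced by the center $p$ of the polytope in question. All variables involved are bounded by $m^C$, and all divisors are at least $m^{-C}$, so this changes each expectation negligibly. Accordingly, \emph{in Sections~\ref{sec:random} and~\ref{sec:general}, relations involving expectations are understood up to negligible additive errors}. We write $X\lesssim Y$ if $X\le L^CY$ up to such an error.

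\section{Reformulation}\label{sec:reform}

This section rewrites $P$ in scaled slack variables and measures its distance from a product of simplices.

\subsection{Normalized Systems}

\begin{definition}
A \emph{system} consists of at most $m$ unit vectors $g_a\in\R^k$ and weights $p_a>0$ such that $\sum_ap_ag_ag_a^\top=I$. Let $A$ have columns $g_a$ and let $H=A^\top A$. The \emph{polytope} of the system is $Q=\{y\ge0:Ay=Ap\}$, and its \emph{defect} is
\[
\nu=\sum_ap_a\nu_a,\qquad \nu_a=\sum_bp_bH_{ab}^2(1-H_{ab})\ge0 .
\]
\end{definition}

In any system, $p_a\le1$, $\sum_ap_a=k$, and $\sum_bp_bH_{ab}^2=1$. The next lemma gives the $\ell_1$ Lewis weights \cite{Lewis}, with the proof of Cohen and Peng \cite{CP}.

\begin{lemma}\label{lem:lewis}
Let the nonzero vectors $b_a$ span $\R^k$. There are weights $p_a$ and an invertible matrix $T$ such that the vectors $g_a=Tb_a/p_a$ form a system. If $I/8\preceq\sum_ab_ab_a^\top/\|b_a\|\preceq8I$, then we may take $1/8\le p_a/\|b_a\|\le8$ and $\|T\|,\|T^{-1}\|\le8$.
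\end{lemma}
\begin{proof}
Put $M(p)=\sum_ab_ab_a^\top/p_a$ and $\Psi(p)_a=(b_a^\top M(p)^{-1}b_a)^{1/2}$. If $p\le\lambda p'$, then $\Psi(p)\le\sqrt\lambda\,\Psi(p')$. Thus $\Psi$ contracts the complete metric $\max_a|\log(p_a/p'_a)|$ by the factor $1/2$. Take its fixed point $p$ and $T=M(p)^{-1/2}$. Under the extra hypothesis, $\Psi$ moves $(\|b_a\|)_a$ by at most $\frac12\log8$. The fixed point is then within distance $\log8$ of this vector, and $I/64\preceq M(p)\preceq64I$.
\end{proof}

\begin{lemma}\label{lem:slack}
If $\Sset$ is positive spanning and $R\le n$, then there is a system such that $y_a=p_a(1-d_a^\top x)$ maps $P$ bijectively onto $Q$. Moreover, $p_a\ge1/m$ for all $a$, and all coordinates on $Q$ are at most $m$.
\end{lemma}
\begin{proof}
Choose a $k\times m$ matrix whose kernel is the range of $D^\top$. Its columns $b_a$ are nonzero, since $\Sset$ has a linear dependence with positive coefficients. Lemma~\ref{lem:lewis} gives the system and the bijection. On $Q$ we have $y_a/p_a\le1+R\le m$. Finally, $p+e_a-p\circ He_a$ lies in $Q$ and has $a$-th coordinate $1$, so $1/p_a\le m$.
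\end{proof}

For $w\ge0$, put $A_w=A\Diag(w)^{1/2}$ and $W_w=A_wA_w^\top$, and let $\Pi_w$ be the orthogonal projection onto the row space of $A_w$. Let $G=\Diag(p)-\Diag(p)H\Diag(p)$. Least squares gives
\begin{equation}\label{eq:G}
u^\top Gu=\sum_ap_au_a^2-\Big\|\sum_ap_au_ag_a\Big\|^2=\min_\theta\sum_ap_a(u_a-\theta^\top g_a)^2 .
\end{equation}
Applying this to each entry of $g_ag_a^\top$, we obtain
\begin{equation}\label{eq:nu}
\nu=\tr\big(G(H\circ H)\big)=\min_{\mathcal L\text{ linear}}\sum_ap_a\|g_ag_a^\top-\mathcal Lg_a\|_\Fr^2 .
\end{equation}
The matrix $M=I-\Diag(p)H$ fixes $\ker A$ and satisfies $M\Diag(p)M^\top=G$. Hence every random point $Y$ of $Q$ satisfies
\begin{equation}\label{eq:short}
\Cov Y\preceq\alpha\Diag(p)\ \Longrightarrow\ \Cov Y\preceq\alpha G .
\end{equation}

\subsection{Clusters}

When $Q$ is affinely a product of simplices, the $g_a$ are copies of $k$ orthonormal vectors. A small defect forces an approximate version of this picture.

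\begin{lemma}\label{lem:cluster}
There is an absolute constant $h_0>0$ such that, for $0<h\le h_0$, the indices of any system split into \emph{clusters} $F$ and a set $J$ of \emph{stray} indices with the properties below. Let $1-\delta_F$ be the largest eigenvalue of $W_F=\sum_{a\in F}p_ag_ag_a^\top$, let $\delta'_F$ be the sum of the other eigenvalues, and put $\Xi=p(J)+\sum_F(\delta_F+\delta'_F)$.
\begin{enumerate}
\item Every $a\in J$ has $\nu_a>h$. If $a,b\in F$, then $\|g_a-g_b\|^2$, $\delta_F$ and $\delta'_F$ lie in $[0,C\sqrt h]$.
\item We have $e_F^\top Ge_F\le\delta_F+\delta'_F$ and $\sum_{a,b\in F}p_ap_b\|g_a-g_b\|^2\le C\delta'_F$.
\item We have $c\nu\le\Xi\le C\nu/h$.
\item The number $k_0$ of clusters satisfies $k=k_0+\sum_F(\delta'_F-\delta_F)+p(J)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $a$ good if $\nu_a\le h$. For good $a$, the set $B_a=\{b:H_{ab}\ge1-\sqrt h\}$ satisfies $\sum_{b\notin B_a}p_bH_{ab}^2\le\sqrt h$, and hence $p(B_a)\ge1-\sqrt h$. Choose a maximal family of good indices with pairwise inner products at most $1/2$. To each member $a$, attach the cluster $F=\{b:H_{ab}\ge1-4\sqrt h\}$. For small $h_0$, the clusters are disjoint and inner products between different clusters are at most $3/4$.

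If $b$ is good, then $H_{ab}>1/2$ for some chosen $a$. Then $\sum_{i\in B_b}p_iH_{ai}^2\ge(1-\sqrt h)/9>\sqrt h$, so $B_b$ meets $B_a$. By the triangle inequality, $b$ lies in the cluster of $a$. Also, $W_F\preceq I$, $g_a^\top W_Fg_a\ge1-\sqrt h$, and $\tr W_F=p(F)\le(1-4\sqrt h)^{-2}$. This proves (i). Part (iv) follows from $p(F)=1-\delta_F+\delta'_F$.

By (i),
\begin{equation}\label{eq:cross}
\tfrac12(\delta_F+\delta'_F)\le\tr(W_F-W_F^2)=\sum_{a\in F,\,b\notin F}p_ap_bH_{ab}^2\le\delta_F+\delta'_F .
\end{equation}
Within a cluster, $H_{ab}\ge H_{ab}^2$. Hence $e_F^\top Ge_F\le\tr(W_F-W_F^2)$ and
\[
\sum_{a,b\in F}p_ap_b(1-H_{ab})\le p(F)^2-\tr W_F^2\le2p(F)\delta'_F .
\]
This gives (ii) and, with \eqref{eq:cross}, $\nu\le C\Xi$. Finally, the sum over $F$ of the middle term in \eqref{eq:cross} is at most $4\nu+p(J)$, and $p(J)\le\nu/h$.
\end{proof}

The \emph{blocks} are the clusters together with the singletons in $J$. We write $a\not\sim b$ if $a$ and $b$ lie in different blocks, and define
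\[
\off(M)^2=\sum_{a\not\sim b}M_{ab}^2,\qquad\chi(w)=\sum_{a\not\sim b}w_ap_bH_{ab}^2 .
\]
The function $\chi$ is linear, and $\chi(p)\le\Xi$ by \eqref{eq:cross}.

\begin{lemma}\label{lem:off}
The following hold.
\begin{enumerate}
\item For $w\ge0$, we have $\off(\Pi_w)^2\le C\big(\chi(w)+\|W_w-I\|_\Fr^2\big)$.
\item If $z\ge0$, $I/4\preceq W_z\preceq I$, and $0\le v\le p$, then $K=A_z^\top W_z^{-1}A_v$ satisfies $\|K\|\le2$ and $\off(K)^2+\off(KK^\top)^2\le C(\chi(z)+\chi(p))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Omega$ be diagonal, with one independent random sign for each block. Then $\E\|\Omega M-M\Omega\|_\Fr^2=2\off(M)^2$. Put $V=A_p\Omega A_p^\top$ and $\Delta_w=A_w\Omega-VA_w$. Column $a$ of $\Delta_w$ is $\sqrt{w_a}\sum_bp_b(\Omega_{aa}-\Omega_{bb})H_{ab}g_b$. As $\|A_p\|=1$, we get $\E\|\Delta_w\|_\Fr^2\le2\chi(w)$.

(i) We have $\|\Omega\Pi_w-\Pi_w\Omega\|_\Fr^2=2\|(I-\Pi_w)\Omega\Pi_w\|_\Fr^2$. Evaluate the last norm in the orthonormal basis $A_w^\top\theta_i/\sqrt{\lambda_i}$ of the range of $\Pi_w$, where $(\lambda_i,\theta_i)$ are the eigenpairs of $W_w$ with $\lambda_i>0$. Since $(I-\Pi_w)\Omega A_w^\top=(I-\Pi_w)\Delta_w^\top$, the terms with $\lambda_i\ge1/2$ sum to at most $2\|\Delta_w\|_\Fr^2$. There are at most $4\|W_w-I\|_\Fr^2$ other terms, each at most $1$.

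(ii) The norm bound follows from $K^\top K=A_v^\top W_z^{-1}A_v$. Symmetry of $A_z\Omega A_z^\top$ gives $VW_z-W_zV=A_z\Delta_z^\top-\Delta_zA_z^\top$. Therefore
\[
\Omega K-K\Omega=\Delta_z^\top W_z^{-1}A_v+A_z^\top W_z^{-1}(W_zV-VW_z)W_z^{-1}A_v-A_z^\top W_z^{-1}\Delta_v
\]
has Frobenius norm at most $C(\|\Delta_z\|_\Fr+\|\Delta_v\|_\Fr)$. The commutator of $\Omega$ with $KK^\top$ has norm at most four times as large.
\end{proof}

\section{Random Points}\label{sec:random}

A vertex of $Q$ has at most $k$ nonzero coordinates. By the Cauchy--Schwarz inequality, a random vertex $Y$ with mean $p$ therefore satisfies $\sum_ap_a^2/\E Y_a^2\le k$. This section constructs a random point for which the sum is smaller than $k$ by about $\nu$, while different blocks remain almost uncorrelated.

In Sections~\ref{sec:walk} and~\ref{sec:heavy}, we assume that $p_a\ge L^{-4}$ for all $a$ and that coordinates on $Q$ are at most $8m$. There we use Lemma~\ref{lem:cluster} with $h=L^{-32}$, so $\Xi\lesssim\nu$ and $|F|\le2L^4$. Section~\ref{sec:sparse} relaxes the assumption on the weights.

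\subsection{A Random Walk}\label{sec:walk}

Let $\zeta=\exp(-L^2)$ and $\eta=L^{-C_0}$, where the absolute constant $C_0$ is fixed in Section~\ref{sec:heavy}. For $y\in Q$, let $w=w(y)$ be obtained by replacing the coordinates smaller than $m\zeta$ with zero, and put $\tau_a(y)=(\Pi_w)_{aa}$. Then $0\le\tau_a\le1$ and $\sum_a\tau_a\le k$. One step of the walk is
\[
y\ \longmapsto\ y+\sqrt\zeta\,\Diag(w)^{1/2}(I-\Pi_w)\xi ,
\]
where $\xi$ is a fresh vector of random signs. The increment lies in $\ker A$, and its $a$-th entry has absolute value at most $\sqrt{m\zeta w_a}\le y_a$. Thus the walk is a martingale in $Q$.

From a random start $Y^0$, run $\ell=\lceil L^2/(\eta\zeta)\rceil$ steps. We call $Y^\ell$ the \emph{endpoint}. The \emph{probe} is $\hat Y=Y^j$, where $j\in\{0,\dots,\ell-1\}$ is drawn independently with probability proportional to $(1-\eta\zeta/2)^{\ell-1-j}$. We call a random point $Y\in Q$ \emph{tame} if $\E Y=p$, $\|\Cov Y\|\lesssim1$, and $\off(\Cov Y)^2\lesssim\nu$.

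Given scales $u_a\in\{0\}\cup[\eta,m]$, define the penalties
\[
\cD_a(y)=\tau_a(y)(u_ay_a-1)^2+(1-\tau_a(y))(u_ay_a)^2 .
\]
Each $\cD_a(y)$ is at least the squared distance from $u_ay_a$ to $\{0,1\}$.

\begin{lemma}\label{lem:walk}
The walk has the following properties.
\begin{enumerate}
\item $\E\sum_a\big(2u_aY^\ell_a-(u_aY^\ell_a)^2\big)\le\E\sum_a\big(\tau_a(\hat Y)-\cD_a(\hat Y)\big)$.
\item $\E\cD_a(\hat Y)\ge\E(u_aY^0_a-1)_+^2$.
\item If $Y^0$ is tame, then so are $Y^\ell$ and $\hat Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\alpha_j$ and $\beta_j$ be the left and right sides of (i), with both evaluated at $Y^j$. Expanding gives $\alpha_j-\beta_j=2\E\sum_a(1-\tau_a)u_aY^j_a$. Since $u_a^2\ge\eta u_a$,
\[
\alpha_{j+1}=\alpha_j-\zeta\,\E\sum_au_a^2w_a(1-\tau_a)\le\Big(1-\frac{\eta\zeta}2\Big)\alpha_j+\frac{\eta\zeta}2(\beta_j+2m^3\zeta).
\]
Iterate, and use $(1-\eta\zeta/2)^\ell\le\exp(-L^2/2)$.

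(ii) This is Jensen's inequality for the convex function $(u_ay_a-1)_+^2$.

(iii) Each step adds $\zeta\,\E[\Diag(w)^{1/2}(I-\Pi_w)\Diag(w)^{1/2}]\preceq\zeta\Diag(p)$ to the covariance, and $\ell\zeta\lesssim1$. Hence $\Cov Y^j\preceq L^C\Diag(p)$. By \eqref{eq:nu} and \eqref{eq:short},
\[
\E\|W_{Y^j}-I\|_\Fr^2=\tr\big((H\circ H)\Cov Y^j\big)\lesssim\nu .
\]
Lemma~\ref{lem:off}(i) now gives $\E\off(\Pi_w)^2\lesssim\nu$ at each step. Finally,
\[
\big(\E[\sqrt{w_aw_b}(\Pi_w)_{ab}]\big)^2\le\E[Y^j_aY^j_b]\;\E(\Pi_w)_{ab}^2\lesssim\E(\Pi_w)_{ab}^2 .
\]
Summing over $a\not\sim b$ and applying the triangle inequality over the steps shows that every $Y^j$ is tame, with uniform constants. The same then holds for their mixtures.
\end{proof}

\subsection{Systems with Large Weights}\label{sec:heavy}

\begin{proposition}\label{prop:heavy}
Under the assumptions above, there is a tame random point $Y$ such that $\sum_ap_a^2/\E Y_a^2\le k-L^{-C}\nu$.
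\end{proposition}

The intuition is the following. If the sum were close to $k$, each coordinate would essentially take only the values $0$ and $1/u_a$, and about $k$ coordinates would be nonzero. We use three starts to show that fewer are nonzero. The first makes the mass of an imperfect cluster fluctuate, so that the cluster must sometimes be empty. The second pushes stray coordinates above $1$, so that they must be nonzero less often than their weights suggest. The third moves mass within clusters, which rules out two nonzero coordinates in one cluster.

\begin{lemma}\label{lem:starts}
Let $\rho=L^{-80}$.
\begin{enumerate}
\item The point $Z^1=p+L^{-3}\Diag(p)^{1/2}(I-\Pi_p)\xi$ is tame.
\item There is a tame $Z^2$ with $\Pr(Z^2_a\ge1+h/16)\ge L^{-C}$ for every $a\in J$.
\item For every tame $\hat Y$, there is a tame $Z^3$ with the following property. For distinct $a,b$ in a cluster $F$, conditionally on $\hat Y$, with probability at least $\rho/(2|F|^2)$,
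\[
Z^3_a\ge0.9\hat Y_a+\tfrac12\min\{\hat Y_a,\hat Y_b,L^6\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) As $\sqrt{p_a}\ge L^{-2}$, Hoeffding's inequality gives $Z^1\ge0$ except with negligible probability. The covariance is $L^{-6}G$, and $\off(G)^2\le\chi(p)$.

(ii) For each index $a$, define $\phi_{ab}=H_{ab}(1-H_{ab})$ and
\[
o_a=\sum_bp_b\phi_{ab}g_b,\qquad v_a=\Big(1+\frac{\nu_a}8\Big)g_a-\frac{o_a}4,\qquad\psi_{ab}=g_b^\top v_a+\frac{\phi_{ab}}4 .
\]
Then $x^a=(1+\nu_a/8)e_a-\sum_bp_b\psi_{ab}e_b$ lies in $\ker A$. From $g_a^\top o_a=\nu_a\le2$ and $\|o_a\|^2\le2\nu_a$, we get $\|v_a\|^2\le1-\nu_a/8$ and $\|v_a-g_a\|^2\le\nu_a/8$. Hence
\[
1-g_b^\top v_a=\tfrac12\|g_b-v_a\|^2+\tfrac12(1-\|v_a\|^2)\ge\tfrac14\|g_b-g_a\|^2=\tfrac12(1-H_{ab}),
\]
and so $-2\le\psi_{ab}\le1$.

On the weighted space $\ell_2(p)$, the kernel $H$ is an orthogonal projection and $H\circ H$ is a symmetric Markov kernel, so $\phi$ has norm at most $2$. Since
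\[
\psi_{ab}=(1+\nu_a/8)H_{ab}+\tfrac14\phi_{ab}-\tfrac14\sum_ip_i\phi_{ai}H_{ib},
\]
the kernel $\psi$ has norm at most $C$, and $\sum_bp_b\psi_{ab}^2\le C$ and $\sum_ap_a\psi_{ab}^2\le C$.

Call $\psi_{ab}$ large if $|\psi_{ab}|>h/L^2$. Each row and each column has at most $L^C$ large entries. We can thus colour $J$ greedily with $L^C$ colours so that two rows of the same colour never have large entries in the same column. Pick a uniformly random colour class $J'$ and independent Bernoulli variables $\xi_a$ of mean $\rho$, and set
\[
Z^2=p+(1-h/32)\sum_{a\in J'}(\xi_a-\rho)x^a .
\]
For each $b$, the sum $\sum_{a\in J'}(\xi_a-\rho)\psi_{ab}$ has at most one term with a large entry, and that term is at most $1$. The others have total variance at most $C\rho L^4$. By Bernstein's inequality, they sum to at most $h/64$ except with negligible probability. In that case,
\[
Z^2\ge\frac h{64}\,p+(1-h/32)\sum_{a\in J'}(\xi_a-\rho)(1+\nu_a/8)e_a\ge0 ,
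\]
and $Z^2_a\ge1+h/16$ whenever $a\in J'$ and $\xi_a=1$. The covariance is dominated by $\sum_{a\in J}x^a(x^a)^\top$. It has norm $\lesssim1$ and rank at most $|J|\lesssim\nu$, so $Z^2$ is tame.

(iii) Given $\hat Y$, select each cluster of size at least two independently with probability $\rho$. In each selected cluster, pick a uniformly random ordered pair $a\ne b$ and form $\frac12\min\{\hat Y_a,\hat Y_b,L^6\}(e_a-e_b)$. Let $x$ be the sum of these centered vectors, and set
\[
Z^3=(0.9\hat Y+x)+(0.1p-p\circ Hx).
\]
Then $AZ^3=Ap$, and the first bracket is nonnegative. By Lemma~\ref{lem:cluster}(i), each entry of $Hx$ is a sum of conditionally independent centered terms of size at most $CL^{-2}$. Its variance is at most $\rho L^{16}$. So the second bracket is nonnegative except with negligible probability, and the stated property follows.

The matrix $\Cov x$ is block diagonal with norm $\lesssim1$. By Lemma~\ref{lem:cluster}(ii), $\E\|p\circ Hx\|^2\le\E\|Ax\|^2\lesssim\nu$. Hence $\Cov(x-p\circ Hx)$ has norm $\lesssim1$, and its squared Frobenius distance from $\Cov x$ is $\lesssim\nu$. Adding $0.81\Cov\hat Y$ shows that $Z^3$ is tame.
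\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:heavy}]
Run the walk from $Z^1$, and let $\hat Y$ be its probe. Also run it from $Z^2$, and from the point $Z^3$ built from $\hat Y$. Let $Y$ be one of the three endpoints, chosen uniformly. It is tame by Lemma~\ref{lem:walk}(iii).

Put $u_a=p_a/\E Y_a^2$ if this is at least $\eta$, and $u_a=0$ otherwise. Let $\cE_a$ be the sum of the expectations of $\cD_a$ at the three probes, and let $\cE_F=\sum_{a\in F}\cE_a$. Below, $\tau_a$ and $\cD_a$ are evaluated at $\hat Y$. Put $\cE=\sum_a\cE_a+(k-\E\sum_a\tau_a)$. By Lemma~\ref{lem:walk}(i),
\begin{equation}\label{eq:count}
\sum_a\frac{p_a^2}{\E Y_a^2}\le k-\frac\cE3+\eta\,p(\{a:u_a=0\}).
\end{equation}
We bound $\cE$ from below in three steps. \emph{The constants in these steps do not depend on $C_0$.}

\emph{Step 1: stray indices.} We claim that for $a\in J$,
\begin{equation}\label{eq:stray}
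\E\tau_a\le(1-h/64)p_a+L^C\cE_a .
\end{equation}
If $u_a\ge1-h/32$, then Lemmas~\ref{lem:walk}(ii) and~\ref{lem:starts}(ii) give $\cE_a\ge L^{-C}$, which suffices. Otherwise, take expectations in the pointwise inequality $\tau_a\le(1+h/64)u_a\hat Y_a+Ch^{-2}\cD_a$.

\emph{Step 2: two large coordinates in one cluster.} Fix a cluster $F$. Call $a\in F$ active if $u_a\hat Y_a>1/2$, and let $N$ be the number of active indices. Let $\iota_F=1$ if $u_b<L^{-6}$ for some $b\in F$, and $\iota_F=0$ otherwise. We claim that
\begin{equation}\label{eq:double}
\omega:=\E(N-1)_+\le4\iota_FL^{-6}+L^C\cE_F .
\end{equation}
By Markov's inequality, the expected number of active indices with $u_a<L^{-6}$ is at most $4\iota_FL^{-6}$. As $|F|\le2L^4$, it remains to bound the probability that two indices $a,b$ with scales at least $L^{-6}$ are both active.

The event $\sum_{i\in F}\cD_i>0.01$ has probability at most $100\cE_F$. Outside it, every active $i$ has $u_i\hat Y_i\ge0.9$. Order the pair so that $\hat Y_a\le\hat Y_b$. By Lemma~\ref{lem:starts}(iii), we then have $u_aZ^3_a\ge0.81+0.45$ with conditional probability at least $L^{-C}$. Lemma~\ref{lem:walk}(ii) now gives \eqref{eq:double}.

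\emph{Step 3: imperfect clusters.} We claim that
\begin{equation}\label{eq:clean}
\E\sum_{a\in F}\tau_a\le1-2\delta_F-\iota_FL^{-6}+L^C\cE_F .
\end{equation}
An inactive index has $\tau_a\le4\cD_a$, so
\begin{equation}\label{eq:empty}
\E\sum_{a\in F}\tau_a\le1-\Pr(N=0)+\omega+4\cE_F .
\end{equation}
Put $X=\sum_{a\in F}u_a\hat Y_a$. Since $|X-N|\le\sum_{a\in F}\sqrt{\cD_a}$,
\begin{equation}\label{eq:fluct}
\E|X-1|\le\Pr(N=0)+\omega+\sqrt{|F|\cE_F}.
\end{equation}

We next show that, for a small enough $c$,
\[
\E|X-1|\ge\kappa:=cL^{-3}\big(\sqrt{\delta_F}+\iota_FL^{-2}\big).
\]
This is clear if $\mu:=\sum_{a\in F}p_au_a<1/2$, so assume $\mu\ge1/2$. Then $\mu_2:=\sum_{a\in F}p_au_a^2\ge1/5$. Let $\bar u=u\circ e_F$. The inequalities of Jensen and Khintchine give
\[
\E|X-1|\ge\E|\bar u^\top Z^1-1|\ge L^{-3}(\bar u^\top G\bar u/3)^{1/2}.
\]
By \eqref{eq:G}, $\bar u^\top G\bar u\ge\max\{\delta_F\mu_2,\ \mu_2-\mu^2\}$. If $u_b<L^{-6}$, then $(\mu-p_bu_b)^2\le(p(F)-p_b)\mu_2$ by the Cauchy--Schwarz inequality. As $p(F)\le1+CL^{-16}$ and $p_b\ge L^{-4}$, this gives $\mu_2-\mu^2\ge p_b\mu_2/2$. The lower bound $\kappa$ follows.

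If $\sqrt{|F|\cE_F}\ge\kappa/2$, then $\delta_F+\iota_F\le L^C\cE_F$, and \eqref{eq:clean} follows from \eqref{eq:double} and \eqref{eq:empty}. Otherwise, \eqref{eq:fluct} gives $\Pr(N=0)\ge\kappa/2-\omega$. Since $\delta_F\le CL^{-16}$, we have $\kappa/2\ge2\delta_F+9\iota_FL^{-6}$, and \eqref{eq:clean} follows again.

We now add \eqref{eq:stray} and \eqref{eq:clean} over all blocks:
\[
k-\cE\le k_0-2\sum_F\delta_F-L^{-6}\sum_F\iota_F+(1-h/64)p(J)+L^C\cE .
\]
Comparing with Lemma~\ref{lem:cluster}(iv), we obtain
\[
\sum_F(\delta_F+\delta'_F+\iota_FL^{-6})+\frac h{64}\,p(J)\le L^C\cE .
\]
Hence $\Xi+p(\{a:u_a=0\})\le L^{C_1}\cE$, with $C_1$ independent of $C_0$. Fix $C_0=C_1+1$. The right side of \eqref{eq:count} is then at most $k-\cE/4\le k-L^{-C}\nu$.
\end{proof}

\subsection{General Systems}\label{sec:sparse}

A general system is reduced to the previous case by moving to a random face of $Q$. This also makes it unlikely that two given coordinates are both nonzero.

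\begin{proposition}\label{prop:point}
Consider a system with $p_a\ge1/m$ for all $a$ and with coordinates on $Q$ at most $m$. Take the blocks of Lemma~\ref{lem:cluster} with $h=h_0$. There are a number $\nu^*\ge\nu$ and a random point $Y\in Q$ with mean $p$ such that
\begin{enumerate}
\item $\sum_ap_a^2/\E Y_a^2\le k-L^{-C}\nu^*$;
\item $\Cov Y\preceq L^C\Diag(p)$, $\E Y_a^2\ge L^{-4}p_a$, and $\E Y_aY_b\le L^Cp_ap_b$ for $a\ne b$;
\item $\sum_{a\not\sim b}\Cov(Y_a,Y_b)^2/(p_ap_b)\lesssim\nu^*$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\varepsilon=L^{-3}$. To \emph{sample} a vector $w\ge0$, keep each entry $w_a\ge\varepsilon$. Independently replace every other entry by $\varepsilon$ with probability $w_a/\varepsilon$, and by $0$ otherwise. Each entry keeps its mean, changes by at most $\varepsilon$, and has variance at most $\varepsilon w_a$.

Let $z$ be a sample of $p/2$, and put $\tilde p=p/2-p\circ H(z-p/2)$. By Bernstein's inequality, except with negligible probability, $p/4\le\tilde p\le3p/4$ and $I/4\preceq W_z\preceq I$. In that case, let $\tilde z$ be a sample of $\tilde p$ and put
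\[
y=z+\tilde z-z\circ A^\top W_z^{-1}A(\tilde z-\tilde p).
\]
Then $Ay=A(z+\tilde p)=Ap$ and $\E y=p$. Again except with negligible probability,
\[
z/2+\tilde z\le y\le3z/2+\tilde z,\qquad I/8\preceq W_y\preceq3I .
\]
In particular, $y\in Q$, its nonzero entries are at least $\varepsilon/2$, and
\begin{equation}\label{eq:pair}
\Pr(y_a>0,\ y_b>0)\le4p_ap_b/\varepsilon^2\qquad(a\ne b).
\end{equation}

Apply Lemma~\ref{lem:lewis} to the nonzero vectors $y_ag_a$. We get a system $g'_a=Ty_ag_a/p'_a$ with $y_a/8\le p'_a\le8y_a$. Let $\nu'$ be its defect. The scaling $Y_a=y_aY'_a/p'_a$ identifies its polytope with the face of $Q$ supported on the support of $y$. Proposition~\ref{prop:heavy} applies to this system. Given $y$, let $Y$ be the resulting point of $Q$, so that $\E[Y\mid y]=y$. Put $\nu^*=\nu+\E\nu'$.

(i) The function $(\alpha,\beta)\mapsto\alpha^2/\beta$ is convex, so $\sum_ap_a^2/\E Y_a^2\le k-L^{-C}\E\nu'$. It remains to show that $\nu\le C\,\E\nu'$.

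Let $\nu(w)$ be the minimum in \eqref{eq:nu} with weights $w$ in place of $p$. Let $r_a$ be the optimal residuals for $p$, viewed as vectors. Then $\sum_ap_a\|r_a\|^2=\nu$ and $\sum_ap_ar_ag_a^\top=0$. Least squares and $W_z\succeq I/4$ give
\[
2\nu(y)\ge\nu(z)\ge\sum_az_a\|r_a\|^2-4\Big\|\sum_a(z_a-p_a/2)r_ag_a^\top\Big\|_\Fr^2 .
\]
The right side has mean at least $(1/2-2\varepsilon)\nu$. It thus suffices to prove $\nu(y)\le C\nu'$.

Let $M$ have rows $\sqrt{p'_a}\,M_a$, where $M_a=(y_a/p'_a)g_ag_a^\top$ is viewed as a vector. Let $\Pi'$ be the projection $\Pi_{p'}$ of the new system. Then $\nu(y)\le8\|(I-\Pi')M\|_\Fr^2$. For any matrix $B$, we have $\sum_ay_a(g_a^\top Bg_a)^2\le3\|B\|_\Fr^2$, so $\|M\|\le C$. Moreover, $M_a=xx^\top/\|x\|$ with $x=T^{-1}g'_a$, so $\|M_a\|\le C$ and $\|M_a-M_b\|\le C\|g'_a-g'_b\|$.

Apply Lemma~\ref{lem:cluster} to the new system with $h=h_0$. Let $X$ be the orthogonal projection onto the span of the vectors $\sqrt{p'}\circ e_{F'}$, where $F'$ ranges over its clusters. Parts (ii) and (iii) of that lemma give $\|(I-X)M\|_\Fr^2\le C\nu'$ and $\|(I-\Pi')X\|_\Fr^2\le C\nu'$. Hence
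\[
\|(I-\Pi')M\|_\Fr\le\|(I-X)M\|_\Fr+\|(I-\Pi')X\|_\Fr\|M\|\le C\sqrt{\nu'} .
\]

(ii) We decompose
\begin{equation}\label{eq:three}
\Cov Y=\Cov(z+\tilde p)+\E\Cov(y\mid z)+\E\Cov(Y\mid y).
\end{equation}
Let $v\le p$ list the conditional variances of $\tilde z$, and let $K$ be as in Lemma~\ref{lem:off}(ii). Then
\[
\Cov(y\mid z)=\big(\Diag(v)^{1/2}-\Diag(z)^{1/2}K\big)\big(\Diag(v)^{1/2}-\Diag(z)^{1/2}K\big)^\top ,
\]
which is dominated by $2\Diag(v)+8\Diag(z)$. The first term of \eqref{eq:three} has the same form, with $p$ in place of $z$ and with the variances of $z$ in place of $v$. Tameness gives $\Cov(Y\mid y)\preceq L^C\Diag(y)$. This proves the covariance bound. The other two bounds follow from $y_a^2\ge\varepsilon y_a/2$, from $\E[Y_aY_b\mid y]\le L^C$, and from \eqref{eq:pair}.

(iii) We treat the terms of \eqref{eq:three} separately. For $a\ne b$, entry $(a,b)$ of $\Cov(y\mid z)$ is
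\[
\sqrt{z_az_b}\,(KK^\top)_{ab}-\sqrt{z_av_b}\,K_{ab}-\sqrt{z_bv_a}\,K_{ba}.
\]
Each of $z_az_b$, $z_av_b$ and $z_bv_a$ has mean at most $p_ap_b$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:off}(ii), the second term of \eqref{eq:three} contributes at most $C\,\E(\chi(z)+\chi(p))\le C\nu$. The first term is handled in the same way.

By \eqref{eq:pair}, the third term contributes $\lesssim\E\sum_{a\not\sim b}\Cov(Y_a,Y_b\mid y)^2$. If $H_{ab}\le1/2$, then $\|g'_a-g'_b\|\ge c$, so $a$ and $b$ lie in different blocks of the partition used in Proposition~\ref{prop:heavy}. By tameness, these pairs contribute $\lesssim\E\nu'$. By \eqref{eq:pair}, the remaining pairs contribute $\lesssim\sum_{a\not\sim b,\,H_{ab}>1/2}p_ap_b\le4\chi(p)\le C\nu$.
\end{proof}

\section{The Maximal Cosine Measure}\label{sec:proof}

Section~\ref{sec:product} solves the problem exactly when $P$ has the combinatorial structure of a product of simplices. Section~\ref{sec:general} shows that every competitive set has this structure.

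\subsection{Products of Simplices}\label{sec:product}

\begin{proposition}\label{prop:product}
Let $\Sset$ be positive spanning with $R^2\le f(n,k)$. Suppose the indices split into $k$ sets $F$ such that no point of $P$ makes all constraints in one of these sets tight. Then $\Sset$ is an optimal orthogonal positive basis.
\end{proposition}
\begin{proof}
Put $m_F=|F|$ and $n_F=m_F-1$. Constraint $a$ is tight at $d_a\in P$, so $n_F\ge1$. A vertex has at most $k$ slack constraints, hence exactly one in each $F$. Its $n$ tight vectors are the vertices of the corresponding facet of $\conv\Sset$.

Choose a vertex $x$ with probability proportional to the volume of the convex hull of that facet and the origin. These probabilities are the Wachspress coordinates of the origin \cite{JSWD}. Let $\phi\in\R^m$ be the indicator vector of the tight constraints. The facet has unit normal $x/\|x\|$, distance $1/\|x\|$ from the origin, and centroid $D\phi/n$. The divergence theorem on $\conv\Sset$ therefore gives $\E x=0$ and $\E[x(D\phi)^\top]=I$. In particular, $\Sigma=\Cov x$ is invertible.

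Let $U_F$ be an $n_F\times m_F$ matrix whose rows are an orthonormal basis of the vectors with zero sum, and let $U=\Diag(U_F)$. The vector $\bar\phi=\phi-\E\phi$ has zero sum on each $F$, so $\bar\phi=U^\top U\bar\phi$. With $X=\Sigma^{-1/2}\E[x(U\bar\phi)^\top]$, we obtain $(\Sigma^{1/2}X)(UD^\top)=I$. Both factors are square, so also $UD^\top\Sigma^{1/2}X=I$.

By Bessel's inequality, the squared norms of the columns of $X$ belonging to $F$ sum to at most
\[
\sum_{a\in F}\Var\phi_a=1-\sum_{a\in F}\Pr(\phi_a=0)^2\le n_F/m_F .
\]
Let $\Lambda$ and $\Theta$ be diagonal, with entries $n_F^2/m_F$ and $n_Fm_F$ on block $F$. Apply \eqref{eq:horn} to $(\Lambda\Theta)^{1/2}=(\Lambda^{1/2}UD^\top)\Sigma^{1/2}(X\Theta^{1/2})$. Writing $d_F=\sum_{a\in F}d_a$, we get
\[
3\sum_Fn_F^2\le\sum_Fn_F^2\Big(1-\frac{\|d_F\|^2}{m_F^2}\Big)+\tr\Sigma+\sum_Fn_F^2 .
\]
Since $\tr\Sigma\le R^2\le f(n,k)\le\sum_Fn_F^2$, every $d_F$ is zero and every $n_F$ is $q$ or $q+1$.

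The slack vectors of $P$ are now exactly the $s\ge0$ with $s(F)=m_F$ for all $F$. Let $\Sigma'$ be the covariance of a uniformly random vertex, and let $B=DU^\top$ have columns $B_j$. Then $B^\top\Sigma'B$ is diagonal, with entry $m_F$ on block $F$. Also $\sum_{j\text{ in block }F}\|B_j\|^2=m_F$. Hence
\[
f(n,k)\ge\tr\Sigma'=\sum_F\sum_{j\text{ in block }F}m_F[(B^\top B)^{-1}]_{jj}
\ge\sum_F\sum_{j\text{ in block }F}\frac{m_F}{\|B_j\|^2}\ge\sum_Fn_F^2 .
\]
Equality holds throughout, so $B^\top B$ is diagonal with entries $m_F/n_F$. As $D=BU$, the inner product of two distinct vectors is $-1/n_F$ if both are indexed by $F$, and $0$ if they are indexed by different sets.
\end{proof}

\subsection{Arbitrary Sets}\label{sec:general}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\cm(\Sset)\ge f(n,k)^{-1/2}$, so that $R^2\le f(n,k)\le n^2$. It suffices to verify the hypothesis of Proposition~\ref{prop:product}. Take the system of Lemma~\ref{lem:slack} and the point $Y$ of Proposition~\ref{prop:point}. Let $x\in P$ correspond to $Y$. Its slacks $s_a=Y_a/p_a$ have mean $1$. Put $\Sigma=\Cov x$, $\gamma_a=\E s_a^2$, and
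\[
\sigma_F=\sum_{a\in F}\frac1{\gamma_a},\qquad O_F=\sum_{\substack{a,b\in F\\a\ne b}}\E Y_aY_b,\qquad v_F=\Var Y(F).
\]
By Proposition~\ref{prop:point}(ii), $L^{-C}\le p_a\gamma_a\le L^C$, and so $\sigma_F\ge L^{-C}$.

\emph{Step 1: cluster estimates.} By \eqref{eq:short} and Lemma~\ref{lem:cluster}, $\sum_Fv_F\lesssim\nu$. The Cauchy--Schwarz inequality gives $p(F)^2\le\sigma_F(p(F)^2+v_F-O_F)$. Since $1/\sigma_F\ge2-\sigma_F$, it follows that $\sigma_F-1\ge(O_F-v_F)/p(F)^2$. On the other hand, Proposition~\ref{prop:point}(i) gives $\sum_F(\sigma_F-1)\le k-k_0\le\Xi$. Therefore
\begin{equation}\label{eq:sigma}
\sum_FO_F+\sum_F|\sigma_F-1|\lesssim\nu .
\end{equation}

\emph{Step 2: the covariance is nearly block diagonal.} Define $m_F$, $n_F$ and $U_F$ for each cluster as in Section~\ref{sec:product}. Let $U$ be block diagonal, with blocks $U_F$ and with the entry $1$ for each stray index. Put $\Gamma=U\Diag(\gamma)U^\top$, and define $\beta$ by
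\[
\Gamma^{-1/2}UD^\top\Sigma DU^\top\Gamma^{-1/2}=I+\beta .
\]
We can write $D^\top\Sigma D=\Cov s=\Diag(\gamma)-\sum_Fe_Fe_F^\top+B$, where
\[
B_{ab}=\begin{cases}\Cov(s_a,s_b)&\text{if }a\not\sim b,\\ \E s_as_b&\text{if $a\ne b$ lie in one cluster},\\ -1&\text{if }a=b\in J,\\ 0&\text{if }a=b\notin J.\end{cases}
\]
Since $Ue_F=0$ and $\Gamma^{-1/2}U\Diag(\gamma)^{1/2}$ has orthonormal rows, Proposition~\ref{prop:point}(ii)--(iii) and \eqref{eq:sigma} give
\begin{equation}\label{eq:beta}
\|\beta\|_\Fr^2\le\sum_{a,b}\frac{B_{ab}^2}{\gamma_a\gamma_b}\lesssim\nu^*+\sum_FO_F+p(J)\lesssim\nu^* .
\end{equation}

Within a cluster, $\Diag(\gamma)^{1/2}U_F^\top\Gamma_F^{-1}U_F\Diag(\gamma)^{1/2}$ is the orthogonal projection onto the complement of $(\gamma_a^{-1/2})_{a\in F}$. Thus
\[
[U_F^\top\Gamma_F^{-1}U_F]_{ab}=\frac{\mathbf 1_{a=b}}{\gamma_a}-\frac1{\gamma_a\gamma_b\sigma_F}.
\]
It follows that
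\begin{equation}\label{eq:trace}
\tr\Gamma_F^{-1}\le\frac{\sigma_Fn_F}{m_F},\qquad\tr\beta_{FF}=-\sum_{\substack{a,b\in F\\a\ne b}}\frac{\E s_as_b}{\gamma_a\gamma_b\sigma_F}\ge-L^CO_F .
\end{equation}
For a stray index, $\beta_{aa}=-1/\gamma_a\ge-L^Cp_a$.

\emph{Step 3: the variance bound.} Put $q_F=q$ if $n_F\le q$, and $q_F=q+1$ otherwise. Let $\Lambda$ and $\Theta$ be diagonal, with entries $q_F^2/(q_F+1)$ and $q_F(q_F+1)$ on a cluster, and entries $t$ and $t^2$ on a stray index. Then $N=(\Lambda\Theta)^{1/3}$ has entries $q_F$ and $t$, so $\|N\|\le t$. The matrix
\[
M=(\Theta^{1/2}\Gamma^{-1/2})(\Lambda^{1/2}UD^\top)\Sigma^{1/2}
\]
satisfies $MM^\top=N^{3/2}(I+\beta)N^{3/2}$. We combine \eqref{eq:horn}, \eqref{eq:alt}, and the inequality $(1+z)^{1/3}\ge1+z/3-z^2$ for $z\ge-1$. Using \eqref{eq:sigma}--\eqref{eq:trace}, we get
\begin{align*}
\tr(\Theta\Gamma^{-1})+\|\Lambda^{1/2}UD^\top\|_\Fr^2+R^2&\ge3\tr N+\tr(N\beta)-3t\|\beta\|_\Fr^2\\
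&\ge3\tr N-tL^C\nu^* .
\end{align*}
Since the $d_a$ are unit vectors, \eqref{eq:trace} turns this into
\begin{equation}\label{eq:sum}
R^2+t^2\sum_a\frac1{\gamma_a}\ge2t|J|+\sum_F\Phi_F(\sigma_F)-tL^C\nu^*,
\end{equation}
where
\[
\Phi_F(\sigma)=3q_Fn_F-\frac{q_F^2m_F}{q_F+1}+\sigma\Big(t^2-\frac{q_F(q_F+1)n_F}{m_F}\Big).
\]
The affine function $\Phi_F$ has slope at least $t^2-(q+1)(q+2)=-1$. Direct calculation gives
\begin{align*}
\Phi_F(1)-(2q+1)m_F&=|n_F-q_F|+\frac{q_F(n_F-q_F)^2}{(q_F+1)m_F}\ge0,\\
\Phi_F(0)-(2q+1)m_F&=m_F\Big(2(q_F-q)-\frac1{q_F+1}\Big)-3q_F\ge-4t .
\end{align*}
Hence $\Phi_F(\sigma)\ge(2q+1)m_F-4t|\sigma-1|$ for all $\sigma\ge0$. Also $2t\ge2q+1$. Substituting these bounds, \eqref{eq:sigma}, and Proposition~\ref{prop:point}(i) into \eqref{eq:sum}, we obtain an absolute constant $C_2$ such that
\[
R^2\ge f(n,k)+\big(t^2L^{-C_2}-tL^{C_2}\big)\nu^*-O(\exp(-cL^2)).
\]

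\emph{Step 4: the combinatorial structure.} For suitable $C$ and $n_0$, the hypothesis on $k$ gives $t\ge2L^{2C_2}$. As $R^2\le f(n,k)$, the number $\nu^*$ is negligible, and so is $\Xi$. Since all weights are at least $1/m$, the set $J$ is empty. Lemma~\ref{lem:cluster}(iv) then gives $k_0=k$. For every $y\in Q$, we have $A(y-p)=0$, so \eqref{eq:G} yields
\[
(y(F)-p(F))^2\le e_F^\top Ge_F\sum_a\frac{(y_a-p_a)^2}{p_a}\le m^4\,\Xi .
\]
The right side is negligible, so $y(F)>0$ throughout $Q$. The clusters therefore satisfy the hypothesis of Proposition~\ref{prop:product}.
\end{proof}

Hare and Sun \cite{HS} construct positive bases of sizes $n+1$ and $2n$ with every attainable cosine measure. Theorem~\ref{thm:main} identifies the attainable values for the intermediate sizes that it covers.

\begin{corollary}
For $n$ and $k$ as in Theorem~\ref{thm:main}, the cosine measures of the positive bases of size $n+k$ in $\R^n$ form exactly the interval $(0,f(n,k)^{-1/2}]$.
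\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:main}. Take an optimal orthogonal positive basis, and contract $\R^n$ by a factor $\theta\in(0,1]$ along a direction parallel to none of its vectors. The image is a positive basis. Its cosine measure is continuous in $\theta$ and tends to $0$ as $\theta\to0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For large $n$ and $k\le n/(\log n)^C$, we have shown that the optimal orthogonal positive bases are the unique maximizers of the cosine measure among all sets of $n+k$ directions. Equivalently, the least radius at which $n+k$ equal caps cover the unit sphere of $\R^n$ is $\arccos\big(f(n,k)^{-1/2}\big)$.

The theorem does not cover $n/(\log n)^C<k\le n$. Our constants are large and were not optimized, so it also says nothing about the dimensions tested numerically in \cite{HS}. The logarithms come from union bounds over the coordinates, matrix concentration, and the length of the random walk. Removing them would prove the conjecture for $k\le cn$. When $n/k$ is a small constant, the gain and the loss in Section~\ref{sec:general} have the same order, and a different argument appears to be needed.

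\end{document}
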